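\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Decentralized Online Exp-Concave Optimization\\ with an Additive Network Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online convex optimization, $N$ agents on a network of diameter $\Delta$ compete on global losses while observing only local ones. For $d$-dimensional exp-concave losses, Qiu, Zhang and Wan recently obtained logarithmic regret, together with a lower bound in which the network multiplies the centralized rate $d\log T$ by $N\Delta$. We show that this factor disappears if each agent handles its own losses in random order within windows of $8\Delta$ rounds. The losses are still chosen by an oblivious adversary and may change arbitrarily across agents and windows. For smooth losses, an algorithm with gradient feedback and messages of $\cO(d)$ numbers has expected regret $\cO(d\log(NT)+N\Delta\sqrt{d\log N})$. This is the regret of one learner that sees all $NT$ losses in sequence, plus a term independent of the horizon. The second term improves to $N\Delta$ if decisions may leave the comparator set by a constant margin. On every graph, we prove lower bounds that match the first guarantee up to $\sqrt{\log N}$ and the second up to a constant. We also show that windows of $\Delta/2$ rounds leave the multiplicative cost intact. Finally, we extend the approach to nonsmooth losses with full information and to linear regression on an unbounded domain.
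\end{abstract}

\section{Introduction}

In decentralized online convex optimization (D-OCO) \citep{yan13,hosseini13,wan24}, each of $N$ agents receives its own stream of losses and talks only to its neighbors in a graph. Every agent is judged on the losses of the entire network. The natural benchmark is a single learner that processes the same $NT$ losses one at a time. Its regret is $\cO(\sqrt{NT})$ for convex losses, $\cO(\log(NT))$ for strongly convex losses, and $\cO(d\log(NT))$ for exp-concave losses \citep{hazan07}.

The optimal decentralized rates are far from this benchmark. Let $\tau=(1-\sigma_2)^{-1/2}$, where $1-\sigma_2$ is the spectral gap of the network. Up to logarithmic factors, \citet{wan24,wan25} established the rates $N\sqrt{\tau T}$ and $N\tau\log T$ for the first two classes, and \citet{qiu26} established $N\tau d\log T$ for the third. The last rate means that the regret per loss is about $\tau d/T$, against $d/(NT)$ for the benchmark. Adding agents, and hence data, does not improve it.

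The lower bounds behind these rates share one construction. Many agents receive the same loss in lockstep, and the loss changes just before news of it can cross the network. The construction relies on control of both the content of the losses and their exact timing. This motivates the question studied here:

\begin{quote}
\centering
\emph{Does the multiplicative cost of the network come from adversarial data, or only from adversarial timing?}
\end{quote}

\paragraph{Our contributions.}
We let each agent shuffle its own losses within consecutive windows of $W$ rounds, and we assume nothing about how the losses are related to one another. Let $\Delta$ be the diameter of the graph. Regularity constants are suppressed in this summary.

\begin{itemize}[leftmargin=*]
\item We propose Decentralized Reflected Newton Step (D-RNS). With $W=8\Delta$ and smooth exp-concave losses, its expected regret on any bounded convex domain is
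\[
\cO\big(d\log(NT)+N\Delta\sqrt{d\log N}\big).
\]
If decisions may leave the domain by a constant margin, the regret is $\cO(d\log(NT)+N\Delta)$ (Theorem~\ref{thm:main}). The same method attains the centralized rates for smooth convex and strongly convex losses, with the same additive term (Corollary~\ref{cor:other}). The main idea is to overshoot in the second half of a window, which recovers what was lost while waiting for messages in the first half.

\item We prove lower bounds on every connected graph (Theorem~\ref{thm:lower}). For $W\le\lceil\Delta/2\rceil$, the regret is still of order at least $N\Delta d\log T$ at long horizons. The cost of the network therefore changes from multiplicative to additive when $W$ grows by a constant factor. The additive terms $N\Delta\sqrt d$ and $N\Delta$ are both necessary.

\item We remove smoothness when agents can observe and forward entire losses. The regret is then $\cO((d+N\Delta\sqrt d)\log T)$ for all Lipschitz exp-concave losses, which is optimal up to a logarithmic factor (Theorem~\ref{thm:nonsmooth}).

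\item For linear regression on an unbounded domain, we remove the factor $N\tau$ from the logarithmic term in the bound of \citet{qiu26}. We also shorten their messages from $\cO(d^2)$ to $\cO(d)$ numbers (Theorem~\ref{thm:regression}).
\end{itemize}

Our upper bounds hold in expectation against an oblivious adversary. They do not cover nonsmooth losses with gradient feedback alone, and we leave that case open.

\subsection{Related Works}

\paragraph{Decentralized online and stochastic optimization.}
The starting point of this work is \citet{qiu26}, whose regret notion and regression protocol we adopt. Their algorithm needs neither shuffling nor smoothness, and their lower bound shows that an additive network cost is impossible without some change to the model. Other recent work reduces the size of messages in D-OCO \citep{yang26}. For i.i.d.\ smooth convex losses, mini-batching recovers the centralized rate \citep{dekel12}; see \citet{kluger26} for near-optimal rates over networks. We use smoothness to separate the mean of a batch gradient from its noise, as \citet{dekel12} do. Their analysis needs the objective to stay fixed, whereas ours may change completely after every update.

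\paragraph{Delays and random order.}
The closest earlier work is by \citet{shamir17}, who introduced local permutations for a single learner with feedback delay $\tau$. Permuting convex losses by a distance $M\ge\tau$ gives them regret $\cO(\sqrt T(1+\sqrt{\tau^2/M}))$, and they show that $M<\tau/3$ does not help. Their upper bound gives no improvement in order when $M=\cO(\tau)$, and it needs $M\approx\tau^2$ to remove the delay. We show that a window proportional to the delay suffices, although $N\Delta$ losses are then in transit at once. For exp-concave losses in adversarial order, delay multiplies the logarithmic regret \citep{qiu25}. \citet{garber20} and \citet{sherman21} study a single learner whose entire sequence is randomly ordered.

\paragraph{Techniques.}
Our reflected step is related to optimistic updates \citep{rakhlin13} and to reflected gradient methods \citep{malitsky15}. To keep it feasible, we use Gaussian smoothing of the leader \citep{abernethy14} and the multiplicative stability that perturbations provide \citep{abernethy19}. For nonsmooth losses, we use the stability of strongly log-concave Gibbs measures \citep{gopi22,agarwal23} and losses evaluated at midpoints \citep{hoeven23}.

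\section{Preliminaries}

The agents are the vertices of a connected undirected graph on $[N]=\{1,\dots,N\}$, with $N\ge2$ and diameter $\Delta$. Before play, an adversary fixes losses $f_{t,i}$ for $t\in[T]$ and $i\in[N]$. Comparators lie in a set $\cX\subseteq\R^d$. Decisions lie in a closed convex set $\cY\supseteq\cX$, and $\cY=\cX$ unless we say otherwise.

\begin{assumption}\label{asm:domain}
The set $\cX$ is convex and compact, contains $0$, and has diameter at most $D$.
\end{assumption}

\begin{assumption}\label{asm:exp}
Each loss $f$ is $G$-Lipschitz on $\cX$, and $e^{-\alpha f}$ is concave on $\cX$. We write $\beta=\frac12\min\{\frac1{4GD},\alpha\}$.
\end{assumption}

\begin{assumption}\label{asm:smooth}
Each loss $f$ is differentiable. For all $x\in\cX$ and $y\in\cY$, it satisfies $\|\nabla f(x)\|\le G$ and
$f(y)\le f(x)+\inner{\nabla f(x),y-x}+\frac H2\|y-x\|^2$.
\end{assumption}

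\begin{definition}[Local shuffling]
Split $[T]$ into $Z=T/W$ consecutive windows of length $W$.\footnote{We assume throughout that $W$ divides $T$.} For each agent and each window, permute that agent's $W$ losses uniformly at random, independently of everything else. We denote by $\tilde f_{t,i}$ the loss that agent $i$ then has in round $t$.
\end{definition}

In round $t$, agent $i$ plays $x_i(t)\in\cY$, observes $\nabla\tilde f_{t,i}(x_i(t))$, and then exchanges one message with each neighbor. Its regret is
\[
\Reg_{T,i}=\sum_{t=1}^T\sum_{j=1}^N\tilde f_{t,j}(x_i(t))-\min_{u\in\cX}\sum_{t=1}^T\sum_{j=1}^N f_{t,j}(u).
\]
The comparator term does not depend on the shuffling, and $W=1$ is the usual protocol.

When losses correspond to requests that can wait briefly, agents can perform the shuffling themselves. An agent stores the requests of one window without inspecting them and serves them in random order during the next. Its throughput is unchanged, and no request waits more than $2W$ rounds. If instead the streams are independent and each is i.i.d.\ from its own distribution, then shuffling does not change their law. Our upper bounds apply to such data with no reordering.

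Our algorithms communicate along a breadth-first spanning tree. Its root can collect a sum of local vectors in $\Delta$ rounds and broadcast a reply in another $\Delta$ rounds. For comparison with spectral bounds, $\Delta=\cO((1-\sigma_2)^{-1/2}\log N)$ by the Chebyshev polynomial argument of \citet{chung94}.

\paragraph{Other notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\xi$ for a standard Gaussian vector in $\R^d$. The Gaussian width of $\cX$ is $\omega(\cX)=\E\max_{x\in\cX}\inner{\xi,x}$. It is at most $D\sqrt d$ under Assumption~\ref{asm:domain}, and at most $\sqrt{2\ln d}$ for a translate of the probability simplex.

\section{Decentralized Exp-concave Optimization with Local Shuffling}\label{sec:main}

This section gives the algorithm and its guarantee, explains the analysis, and then states the lower bounds.

\subsection{Upper Bound}

All of our upper bounds use
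\[
L=2\Delta,\qquad W=4L,\qquad n=NL.
\]
A window thus contains $4n$ losses in total. The $n$ losses in its first $L$ rounds are called its \emph{probe}.

The root maintains a quadratic function $\Phi_z$ with Hessian $A_z\succeq\lambda I_d$. Given a smoothing level $\sigma\ge0$, define
\begin{equation}\label{eq:leader}
X_z(\theta)=\argmin_{x\in\cX}\{\Phi_z(x)+\inner{\theta,x}\},\qquad
\overline X_z(\theta)=\E_\xi X_z(\theta+\sigma\xi).
\end{equation}
Both points belong to $\cX$. For $\sigma=0$, computing $\overline X_z$ is one quadratic program. For $\sigma>0$, we assume that the root evaluates the expectation exactly.

\begin{algorithm}[ht]
\caption{Decentralized Reflected Newton Step (D-RNS)}\label{alg:rns}
\textbf{Input:} regularization $\lambda>0$, smoothing $\sigma\ge0$, curvature $\beta$\;
\textbf{Initialization:} $\Phi_0(x)=\frac\lambda2\|x\|^2$ and $w_1=\overline X_0(0)$\;
\For{each window $z=1,\dots,Z$}{
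\emph{Rounds $1,\dots,L$.} All agents play $w_z$. The root draws a uniform agent $J_z$ and announces it\;
\emph{Rounds $L+1,\dots,2L$.} All agents play $w_z$. The root collects the average $\hat g_z$ of the $n$ probe gradients, and the first gradient $v_z$ that $J_z$ observed in this window. It computes
\begin{align*}
w_z^+&=\overline X_{z-1}(\hat g_z),\\
y_z&=\argmin_{y\in\cY}\|y-(2w_z^+-w_z)\|_{A_{z-1}},\\
Q_z(x)&=\tfrac\beta2\inner{v_z,x-w_z}^2,\\
\Phi_z(x)&=\Phi_{z-1}(x)+\inner{\hat g_z,x-w_z}+Q_z(x),
\end{align*}
and broadcasts $y_z$ and $w_{z+1}=\overline X_z(0)$\;
\emph{Rounds $2L+1,\dots,4L$.} All agents play $y_z$\;
}
\end{algorithm}

Each window of Algorithm~\ref{alg:rns} has three steps.
\begin{itemize}[leftmargin=*]
\item \textbf{Step 1: Probing.} Because of the shuffling, $\hat g_z$ is an unbiased estimate of the average gradient at $w_z$ over the whole window. Its variance is of order $1/n$.
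\item \textbf{Step 2: Newton Update.} The root computes the point $w_z^+$ that it would have played had it known $\hat g_z$ in advance. The single gradient $v_z$ supplies the curvature, so every message has $\cO(d)$ numbers.
\item \textbf{Step 3: Reflection.} Half of the window has already been spent at $w_z$. The agents spend the other half near the reflection of $w_z$ through $w_z^+$, so that their average decision is close to $w_z^+$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:domain}--\ref{asm:smooth} hold and $W=8\Delta$. Let $\lambda_0=4H+\beta G^2+d/(8\beta N\Delta D^2)$. In each of the two cases below, Algorithm~\ref{alg:rns} guarantees, for every agent $i$,
\[
\E[\Reg_{T,i}]\le\frac{21d}{\beta}\ln\Big(e+\frac{NT}{d^2}\Big)+N\Delta\,C.
\]
\begin{enumerate}[label=(\roman*)]
\item If $\cY=\cX$, take $\lambda=\lambda_0$ and $\sigma=8G\sqrt{\ln(en)}$. Then
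\[
C=16HD^2+GD+64G\,\omega(\cX)\sqrt{\ln(en)}.
\]
\item If $\cY$ contains every point within distance $r>0$ of $\cX$, take $\lambda=\lambda_0+G/r$ and $\sigma=0$. Then
\[
C=16HD^2+GD+4GD^2/r.
\]
\end{enumerate}
\end{theorem}

The first term does not involve the graph, and the second does not involve $T$. Since $n\le2N^2$, we also have $\ln(en)=\cO(\log N)$. For independent i.i.d.\ streams, dividing by $NT$ bounds the excess risk of the averaged decision by $\cO(d\log(NT)/(\beta NT)+\Delta C/T)$. The statistical term therefore has a linear speedup in $N$.

Changing $Q_z$ gives the corresponding result for the other two standard classes.

\begin{corollary}\label{cor:other}
Suppose Assumptions~\ref{asm:domain} and~\ref{asm:smooth} hold and $W=8\Delta$. In either case of Theorem~\ref{thm:main}, suitable choices of $Q_z$ and $\lambda$ give expected regret at most $11GD\sqrt{NT}+N\Delta C$ for convex losses. For $\mu$-strongly convex losses, they give at most $10(G^2/\mu)\ln(eT)+N\Delta C$.
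\end{corollary}

\subsection{Analysis of Algorithm~\ref{alg:rns}}

We outline the argument here and give the proofs in Appendix~\ref{app:main}. A standard blocked method plays $w_z$ for the whole window. Its cost relative to $w_z^+$ is of order $n\|\hat g_z\|^2_{A_{z-1}^{-1}}$, which sums to $nd\log T$. Playing $w_z$ and $2w_z^+-w_z$ for equal times is, to first order, the same as playing $w_z^+$ throughout. That cost therefore cancels. The second-order error is absorbed by the regularizer. What remains is the same expression with $\hat g_z$ replaced by its sampling error, and this is smaller by a factor of $n$.

The main obstacle is that the reflection can leave $\cX$, and projecting it back can undo the cancellation. Gaussian smoothing resolves this. The point $2w_z^+-w_z$ is an integral of points of $\cX$ against a difference of Gaussian densities, and the difference is negative only far in one tail.

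\begin{lemma}\label{lem:feasible}
Let $\sigma=8G\sqrt{\ln(en)}$ and $\|g\|\le G$. For every $z$, there is $p\in\cX$ with
\[
\|p-(2\overline X_z(g)-\overline X_z(0))\|_{A_z}\le\tfrac1n\|g\|_{A_z^{-1}}.
\]
\end{lemma}

The error here scales with the local norm of $g$. This is what allows $\sigma$ to be independent of $T$. The next lemma carries out the cancellation. We write $F_z$ for the average of the $4n$ losses in window $z$.

\begin{lemma}\label{lem:master}
Let $\cX$ be closed and convex, let Assumption~\ref{asm:smooth} hold, and let $\lambda\ge4H$. Run Algorithm~\ref{alg:rns} with any nonnegative convex quadratics $Q_z$ determined by the past, $J_z$ and the probe. Suppose that, for all $z$,
\begin{equation}\label{eq:proj}
\|y_z-(2w_z^+-w_z)\|_{A_{z-1}}\le\tfrac1n\|\hat g_z\|_{A_{z-1}^{-1}}.
\end{equation}
Then, for every $u\in\cX$ and every agent $i$,
\begin{align*}
\E\sum_{t,j}\tilde f_{t,j}(x_i(t))
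&\le4n\sum_{z=1}^Z\E\big[F_z(w_z)+\inner{\nabla F_z(w_z),u-w_z}+Q_z(u)\big]\\
&\quad+2n\lambda\|u\|^2+4n\sigma\,\omega(\cX)+10\sum_{z=1}^Z\E\|v_z\|^2_{A_{z-1}^{-1}},
\end{align*}
where $\sigma\,\omega(\cX)$ is read as $0$ when $\sigma=0$.
\end{lemma}

Exp-concavity bounds the first sum by the loss of $u$. The last sum is an elliptical potential with an absolute constant in front, and Theorem~\ref{thm:main} follows.

\subsection{Lower Bound}

The lower bounds use only the zero loss and the losses $\frac12(x_k-y)^2$ with $k\in[d]$ and $y\in\{-1,1\}$. On the unit ball, these satisfy our assumptions with $G=D=2$, $H=1$ and $\alpha=1/4$. Let $\mathcal K=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$, which is a cube of diameter one.

\begin{theorem}\label{thm:lower}
Fix any connected graph and any randomized algorithm. The algorithm may observe entire local losses and send messages of any length. In each case below, there are an agent $i$ and a loss sequence for which $\E[\Reg_{T,i}]$ is at least the stated quantity.
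\begin{enumerate}[label=(\alph*)]
\item If $W\le\lceil\Delta/2\rceil$, $\cX\supseteq\mathcal K$ and $\cY=\R^d$:
$\ \frac3{64}N\Delta d\ln\big(1+\frac{\lfloor T/\Delta\rfloor}{30d^2}\big)$.
\item If $W$ is arbitrary, $\cX\supseteq\mathcal K$ and $\cY=\R^d$:
$\ \frac38d\ln\big(1+\frac{NT}{30d^2}\big)$.
\item If $W\ge\lceil\Delta/2\rceil$, $T\ge dW$ and $\cX=\cY=\mathcal K$:
$\ \frac3{32}N\Delta\sqrt d$.
\item If $W\ge\lceil\Delta/2\rceil$, $\cY=\R^d$, and $\cX$ is the centered ball of radius $\sqrt m$ for an integer $1\le m\le\min\{d,T/W\}$:
$\ \frac18N\Delta m$.
\end{enumerate}
\end{theorem}

Part (a) shows that the window length in Theorem~\ref{thm:main} is optimal up to a constant. Now suppose $NT\ge d^2$ and $T\ge dW$. Parts (b) and (c) match Theorem~\ref{thm:main}(i) on the cube, up to $\sqrt{\log N}$ in the additive term. Parts (b) and (d) match Theorem~\ref{thm:main}(ii) on the unit ball with $r=1$, up to an absolute constant.

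Part (a) follows the blocking arguments of \citet{shamir17}, \citet{wan24} and \citet{qiu26}. For part (c), each window pushes one new coordinate toward a random face of the cube. The agent pays while it waits to learn which face, and it cannot overshoot the face afterward. The proof is in Appendix~\ref{app:lower}.

\section{Nonsmooth Losses with Full Information}\label{sec:nonsmooth}

Without smoothness, a reflected point can cross a kink of the loss. We avoid this by reflecting a probability measure, since expected loss is linear in the measure. In this section, agents observe their losses in full and forward the probe losses to the root. The schedule of Algorithm~\ref{alg:rns} is unchanged, and only the computation of $w_z$ and $y_z$ differs.

Let $\Phi_0(x)=\frac\lambda2\|x\|^2$, and let $P_z$ be the probability measure on $\cX$ with density proportional to $e^{-\gamma\Phi_z}$. Densities are taken with respect to Lebesgue measure on the span of $\cX$. In window $z$, the root proceeds as follows.
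\begin{itemize}[leftmargin=*]
\item \textbf{Step 1: Probing.} The point $w_z$ is the mean of $P_{z-1}$.
\item \textbf{Step 2: Gibbs Update.} For a loss $f$, let $q_f(x)=2\big(f(\frac{x+w_z}2)-f(w_z)\big)$. Set $\Phi_z=\Phi_{z-1}+m_z$, where $m_z$ is the average of $q_f+\frac\beta5q_f^2$ over the probe.
\item \textbf{Step 3: Reflection.} Let $\nu_z$ be the positive part of $4P_z-3P_{z-1}$, normalized to have mass one. The point $y_z$ is the midpoint of $w_z$ and the mean of $\nu_z$.
\end{itemize}
Both decisions lie in $\cX$.

\begin{theorem}\label{thm:nonsmooth}
Suppose Assumptions~\ref{asm:domain} and~\ref{asm:exp} hold and $W=8\Delta$. Take $\gamma=\min\{\frac{\beta n}{10},\frac{\sqrt d}{8GD}\}$ and $\lambda=128\gamma G^2\ln(eT)$. Then, for every agent $i$,
\[
\E[\Reg_{T,i}]\le\Big(\frac{40d}\beta+132\,N\Delta\,GD\sqrt d\Big)\ln(eT).
\]
\end{theorem}

Consider constant regularity parameters, $NT\ge d^2$ and $T\ge dW$. Together with Theorem~\ref{thm:lower}, this determines the full-information minimax regret on every graph, for the worst domain. It is $d+N\Delta\sqrt d$ up to a factor $\cO(\log T)$.

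The proof, in Appendix~\ref{app:nonsmooth}, balances two requirements. Strong log-concavity makes $4P_z-3P_{z-1}$ almost nonnegative once $\lambda$ is large compared with $\gamma$. The comparator costs about $\lambda+d/\gamma$ per loss of a window. Choosing both $\lambda$ and $\gamma$ near $\sqrt d$ gives the network term.

\section{Decentralized Online Linear Regression}\label{sec:regression}

We now turn to the regression problem of \citet{qiu26}, with local shuffling. Each loss is given by an example $(h,y)$ with $\|h\|\le R$ and $|y|\le Y$, which only its own agent observes. A model $x\in\R^d$ predicts $[\inner{h,x}]_Y$, where $[\cdot]_Y$ denotes clipping to $[-Y,Y]$. With tildes marking the shuffled order, the regret against $u\in\R^d$ is
\[
\Reg^{\mathrm{OLR}}_{T,i}(u)=\sum_{t,j}\tfrac12\big([\inner{\tilde h_{t,j},x_i(t)}]_Y-\tilde y_{t,j}\big)^2-\sum_{t,j}\tfrac12\big(\inner{h_{t,j},u}-y_{t,j}\big)^2.
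\]

We run Algorithm~\ref{alg:rns} with $\cX=\cY=\R^d$, $\sigma=0$ and $\beta=1/(4Y^2)$. The gradient of an example at $w_z$ is taken to be $(\hat y-y)h$, where $\hat y=[\inner{h,w_z}]_Y$. For the example that defines $v_z$, we set
\[
Q_z(x)=\tfrac\beta2(\hat y-y)^2(\inner{h,x}-\hat y)^2.
\]
This adds one number to the message that carries $v_z$.

\begin{theorem}\label{thm:regression}
Let $W=8\Delta$, let $\eta\ge16N\Delta R^2$, and take $\lambda=\eta/(4N\Delta)$. For every agent $i$ and every $u\in\R^d$,
\[
\E[\Reg^{\mathrm{OLR}}_{T,i}(u)]\le\eta\|u\|^2+80Y^2d\ln\Big(1+\frac{NTR^2}{2\eta d}\Big).
\]
\end{theorem}

This has the form of the centralized ridge regression bound, and the network enters only through the smallest allowed $\eta$. Theorem~\ref{thm:lower}(d) shows that a term of order $N\Delta\|u\|^2$ is necessary for $1\le\|u\|^2\le d$ when $R=Y=1$. Clipping does not affect that lower bound, because its features are coordinate vectors. The proof of Theorem~\ref{thm:regression} applies Lemma~\ref{lem:master} to a smooth majorant of the clipped loss and is given in Appendix~\ref{app:regression}.

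\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[{\citealp[Lemma~3]{hazan07}}]\label{lem:hazan}
Under Assumptions~\ref{asm:domain}--\ref{asm:smooth}, every loss satisfies, for all $x,u\in\cX$,
\[
f(u)\ge f(x)+\inner{\nabla f(x),u-x}+\tfrac\beta2\inner{\nabla f(x),u-x}^2.
\]
\end{lemma}

\begin{lemma}[Elliptical potential]\label{lem:elliptic}
Let $A_z=\lambda I_d+\beta\sum_{s\le z}v_sv_s^\top$, with $\|v_s\|\le G$ and $\lambda\ge\beta G^2$. Then
$\sum_{z=1}^Z\|v_z\|^2_{A_{z-1}^{-1}}\le\frac{2d}\beta\ln\big(1+\frac{\beta G^2Z}{\lambda d}\big)$.
\end{lemma}

\begin{proof}
The number $a_z=\beta\|v_z\|^2_{A_{z-1}^{-1}}$ lies in $[0,1]$. Hence $a_z\le2\ln(1+a_z)=2\ln(\det A_z/\det A_{z-1})$. Sum over $z$ and use $\det A_Z\le(\operatorname{tr}A_Z/d)^d$.
\end{proof}

The next fact follows from the logarithmic Sobolev inequality for strongly log-concave measures and Herbst's argument \citep{bobkov00}.

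\begin{lemma}\label{lem:conc}
Let $P$ have density proportional to $e^{-U}$ on a convex set, where $U$ is $\kappa$-strongly convex. Every $\Lambda$-Lipschitz function $h$ satisfies $\E_Pe^{h-\E_Ph}\le e^{\Lambda^2/(2\kappa)}$. Consequently, $P(h-\E_Ph>t)\le e^{-\kappa t^2/(2\Lambda^2)}$ for $t>0$.
\end{lemma}

We next record what the shuffling provides. Fix a window $z$, and let $\E_z$ denote expectation given everything before it. Suppose each loss $f$ of the window is assigned a quantity $\phi_f$ that is determined by $f$ and the past. Write $\bar\phi$, $\hat\phi$ and $\phi^c$ for its averages over the window, the probe, and the remaining $3n$ losses. Since $4\bar\phi=\hat\phi+3\phi^c$,
\begin{equation}\label{eq:complement}
\phi^c=\hat\phi-\tfrac43(\hat\phi-\bar\phi).
\end{equation}
We write $F_z^c$ for the average of the losses outside the probe.

\begin{lemma}\label{lem:sampling}
We have $\E_z\hat\phi=\E_z\phi^c=\bar\phi$, and the following hold.
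\begin{enumerate}[label=(\roman*)]
\item If $\phi$ is vector-valued and $M\succeq0$ is determined by the past, then $\E_z\|\hat\phi-\bar\phi\|_M^2$ is at most $1/n$ times the window average of $\|\phi_f\|_M^2$.
\item If $\phi$ is real-valued, then $\E_ze^{n\hat\phi}\le\prod_{j=1}^N\big(\frac1W\sum_{f\text{ of agent }j}e^{\phi_f}\big)^L$.
\item Suppose an agent plays a point $w$ determined by the past in the first half of the window. Suppose it plays a point $y$ determined by the past and the probe in the second half. Then its expected global loss in the window is
\[
4n\,\E_z\big[F_z(w)+\tfrac12\big(F_z^c(y)-F_z^c(w)\big)\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each agent contributes to the probe $L$ of its $W$ losses, drawn without replacement and independently of the other agents. This gives the two means. A convex function of a sum has no larger expectation without replacement than with replacement \citep[Theorem~4]{hoeffding63}. Applying this to the exponential gives (ii). Applying it to the square of each coordinate of $M^{1/2}\phi$ bounds the variance of one agent's sum by $L$ times that agent's average of $\|\phi_f\|_M^2$. Summing over agents and dividing by $n^2$ gives (i).

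For (iii), the first half has expected loss $2nF_z(w)$. Given the probe, each later position of an agent holds a uniformly random one of its remaining $3L$ losses. The second half therefore has conditional expected loss $2nF_z^c(y)$. Finally, $\E_zF_z^c(w)=F_z(w)$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:main}}\label{app:main}

We use two consequences of the definition \eqref{eq:leader}, with the index $z$ omitted. First-order optimality gives, for all $x\in\cX$,
\begin{equation}\label{eq:growth}
\Phi(x)+\inner{\theta,x}\ge\Phi(X(\theta))+\inner{\theta,X(\theta)}+\tfrac12\|x-X(\theta)\|_A^2.
\end{equation}
Adding this inequality at $(\theta,X(\theta'))$ and at $(\theta',X(\theta))$, and then using Cauchy--Schwarz, gives
\begin{equation}\label{eq:lip}
\|X(\theta)-X(\theta')\|_A\le\|\theta-\theta'\|_{A^{-1}}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
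The case $g=0$ is trivial. Otherwise let $\zeta=g/\|g\|$, $a=\|g\|/\sigma$ and $b=1/(2a)$. Then $a\le1/8$ and $b\ge4\sqrt{\ln(en)}$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $\zeta$, and define the curve
\[
\chi(s)=\E X(\sigma s\zeta+\sigma\xi^\perp)\in\cX,\qquad s\in\R.
\]
By \eqref{eq:lip}, $\|\chi(s)-\chi(s')\|_A\le|s-s'|\,\|g\|_{A^{-1}}/a$. With $\varphi$ the standard normal density,
\[
2\overline X(g)-\overline X(0)=\int\chi(s)\rho(s)\,ds,\qquad
\rho(s)=2\varphi(s-a)-\varphi(s)=\varphi(s)\big(2e^{as-a^2/2}-1\big).
\]
Note that $\int\rho=1$. We take $p=\int\chi(\max\{s,-b\})\rho(s)\,ds$.

We first check that $p\in\cX$. For $s\ge-b$, we have $as-a^2/2\ge-\frac12-\frac1{128}>-\ln2$, so $\rho(s)\ge0$. The remaining weight is placed on $\chi(-b)$ and equals $2S(b+a)-S(b)$, where $S(t)=\int_t^\infty\varphi$. For $t\ge0$, \citet{birnbaum42} gives $\varphi(t)/S(t)\le(t+\sqrt{t^2+4})/2\le t+1$. Hence
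\[
\ln\frac{S(b)}{S(b+a)}\le a(b+a+1)\le\frac12+\frac9{64}<\ln2.
\]
That weight is therefore nonnegative too, and $p$ is an average of points of $\cX$.

For the error, note that $|\rho(s)|\le\varphi(s)$ when $s\le0$. Using $\varphi(b+t)\le\varphi(b)e^{-bt}$, we obtain
\[
\Big\|p-\int\chi\rho\Big\|_A
\le\frac{\|g\|_{A^{-1}}}a\int_0^\infty t\,\varphi(b+t)\,dt
\le\frac{\varphi(b)}{ab^2}\|g\|_{A^{-1}}.
\]
Finally, $\varphi(b)/(ab^2)=4a\varphi(b)\le e^{-b^2/2}\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Fix a window $z$. Write $A=A_{z-1}$ and
\[
\delta=\tfrac12(y_z-w_z),\qquad\delta^+=w_z^+-w_z,\qquad\varepsilon=\hat g_z-\nabla F_z(w_z).
\]

\emph{The loss of the reflected point.} By smoothness and \eqref{eq:complement},
\begin{align}
\tfrac12\big(F_z^c(y_z)-F_z^c(w_z)\big)
&\le\inner{\hat g_z,\delta}-\tfrac43\inner{\varepsilon,\delta}+H\|\delta\|^2\notag\\
&\le\inner{\hat g_z,\delta}+\tfrac12\|\delta\|_A^2+\tfrac{16}9\|\varepsilon\|^2_{A^{-1}}.\label{eq:step1}
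\end{align}
The second line uses $-\frac43\inner{\varepsilon,\delta}\le\frac{16}9\|\varepsilon\|^2_{A^{-1}}+\frac14\|\delta\|_A^2$ and $A\succeq4HI_d$.

\emph{The projection.} Projection onto $\cY$ is nonexpansive in $\|\cdot\|_A$ and fixes $w_z$, so $\|\delta\|_A\le\|\delta^+\|_A$. By \eqref{eq:proj}, we also have $\|\delta-\delta^+\|_A\le\frac1{2n}\|\hat g_z\|_{A^{-1}}$. Therefore
\begin{equation}\label{eq:step2}
\inner{\hat g_z,\delta}+\tfrac12\|\delta\|_A^2
\le\inner{\hat g_z,\delta^+}+\tfrac12\|\delta^+\|_A^2+\tfrac1{2n}\|\hat g_z\|^2_{A^{-1}}.
\end{equation}

\emph{The potential.} Let $\psi_z(\theta)=\min_{x\in\cX}\{\Phi_z(x)+\inner{\theta,x}\}$ and $V_z=\E_\xi\psi_z(\sigma\xi)$. For a given $\theta$, put $x=X_{z-1}(\theta)$ and $x'=X_{z-1}(\theta+\hat g_z)$. Since $Q_z\ge0$, inequality \eqref{eq:growth} gives
\begin{align*}
\psi_z(\theta)&\ge\Phi_{z-1}(x')+\inner{\theta,x'}+\inner{\hat g_z,x'-w_z}\\
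&\ge\psi_{z-1}(\theta)+\tfrac12\|x'-x\|_A^2+\inner{\hat g_z,x'-w_z}.
\end{align*}
When $\theta=\sigma\xi$, the points $x$ and $x'$ have means $w_z$ and $w_z^+$. Jensen's inequality then yields
\begin{equation}\label{eq:step3}
\inner{\hat g_z,\delta^+}+\tfrac12\|\delta^+\|_A^2\le V_z-V_{z-1}.
\end{equation}

\emph{Summation.} Given the past, $v_z$ is the gradient at $w_z$ of a uniformly random loss of the window. Lemma~\ref{lem:sampling}(i) gives $\E_z\|\varepsilon\|^2_{A^{-1}}\le\frac1n\E_z\|v_z\|^2_{A^{-1}}$. Convexity gives $\E_z\|\hat g_z\|^2_{A^{-1}}\le\E_z\|v_z\|^2_{A^{-1}}$. Combine these with \eqref{eq:step1}--\eqref{eq:step3} and Lemma~\ref{lem:sampling}(iii). Since $\frac{64}9+2<10$, the expected loss in window $z$ is at most
\[
4n\,\E\big[F_z(w_z)+V_z-V_{z-1}\big]+10\,\E\|v_z\|^2_{A_{z-1}^{-1}}.
\]
The potentials telescope, with $V_0\ge-\sigma\,\omega(\cX)$ and $V_Z\le\Phi_Z(u)$. The claim now follows from
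\[
\E\Phi_Z(u)=\tfrac\lambda2\|u\|^2+\sum_{z=1}^Z\E\big[\inner{\nabla F_z(w_z),u-w_z}+Q_z(u)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first verify \eqref{eq:proj}. In case (i), it follows from Lemma~\ref{lem:feasible} because $\|\hat g_z\|\le G$. In case (ii), \eqref{eq:lip} gives $\|w_z^+-w_z\|\le G/\lambda\le r$. Hence $2w_z^+-w_z\in\cY$, and the projection has no effect.

Let $u$ minimize the total loss over $\cX$. This point is not random. By Lemma~\ref{lem:hazan} and the distribution of $v_z$,
\[
F_z(w_z)+\inner{\nabla F_z(w_z),u-w_z}+\E_zQ_z(u)\le F_z(u).
\]
Lemmas~\ref{lem:master} and~\ref{lem:elliptic}, with $n=2N\Delta$, now give
\[
\E[\Reg_{T,i}]\le4N\Delta\lambda D^2+8N\Delta\sigma\,\omega(\cX)+\frac{20d}\beta\ln\Big(1+\frac{\beta G^2T}{8\Delta\lambda d}\Big).
\]
Since $\beta GD\le1/8$, we have $4N\Delta\lambda_0D^2\le N\Delta(16HD^2+GD)+d/(2\beta)$. Since $\lambda\ge d/(8\beta N\Delta D^2)$, the fraction inside the logarithm is at most $(\beta GD)^2NT/d^2\le NT/d^2$. Substituting $\lambda$ and $\sigma$ proves both cases.
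\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Choose $\sigma$ as in Theorem~\ref{thm:main}, and in case (ii) add $G/r$ to the values of $\lambda$ below. Then \eqref{eq:proj} holds as before.

For convex losses, take $Q_z=0$ and $\lambda=4H+\frac G{8\Delta D}\sqrt{T/N}$. The last term of Lemma~\ref{lem:master} is at most $10ZG^2/\lambda\le10GD\sqrt{NT}$. The second summand of $\lambda$ contributes $\frac12GD\sqrt{NT}$ to $2n\lambda D^2$.

For strongly convex losses, take $Q_z(x)=\frac\mu2\|x-w_z\|^2$ and $\lambda=4H$. Unless $\cX$ is a single point, $H\ge\mu$, so $A_{z-1}\succeq z\mu I_d$. The last term is then at most $10(G^2/\mu)\ln(eT)$.

In both cases, the first sum in Lemma~\ref{lem:master} is at most the total loss of $u$, and the remaining terms are at most $N\Delta C$.
\end{proof}

\subsection{Omitted Details of the Lower Bound}\label{app:lower}

Let $a=1/(2\sqrt d)$. Draw $\theta\in\mathcal K$ with independent coordinates of density $a^{-1}\cos^2(\pi s/(2a))$ on $[-a,a]$. A \emph{sample} is a loss $\frac12(x_k-y)^2$, where $k$ is uniform in $[d]$ and $y\in\{-1,1\}$ has mean $\theta_k$. Samples are independent given $\theta$.

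\begin{lemma}\label{lem:trees}
Let $x\in\R^d$ be computed from $m$ samples and independent randomness, and let $f$ be a fresh sample. Then $\E[f(x)-f(\theta)]\ge\frac{3d}{8(m+30d^2)}$.
\end{lemma}

\begin{proof}
The left side equals $\frac1{2d}\E\|x-\theta\|^2$. The van Trees inequality \citep{gill95} states that the Bayes squared error of a scalar parameter is at least $1/(I+I_0)$. Here $I$ is the average Fisher information of the data and $I_0$ is that of the prior. We apply it to $\theta_k$, conditionally on the other coordinates. One sample has information $\frac1{d(1-\theta_k^2)}\le\frac4{3d}$, and $I_0=\pi^2/a^2=4\pi^2d$. Thus $\E(x_k-\theta_k)^2\ge\frac{3d}{4(m+3\pi^2d^2)}$. Sum over $k$ and use $3\pi^2<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each bound on average over a random loss sequence. Let $\ell=\lceil\Delta/2\rceil$, and take two agents at distance $\Delta$. Every agent is at distance at least $\ell$ from one of them. So one of the two, which we call $i$, has at least $N/2$ agents at distance at least $\ell$. We call these agents \emph{far}. Information that a far agent first observes in round $t$ cannot affect the decisions of $i$ before round $t+\ell$. All losses not specified below are zero.

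(a) Let $K$ be the largest multiple of $W$ that is at most $\ell$, so that $\Delta/4\le K\le\Delta$. Use $M=\lfloor T/K\rfloor$ consecutive blocks of $K$ rounds. For each block, draw one sample and give it to all far agents in all rounds of the block. Blocks are unions of windows, so shuffling changes nothing. The decisions of $i$ in block $m+1$ depend only on the first $m$ samples. By Lemma~\ref{lem:trees}, its expected regret against $\theta$ is at least
\[
\frac{NK}2\sum_{m=0}^{M-1}\frac{3d}{8(m+30d^2)}\ge\frac{3N\Delta d}{64}\ln\Big(1+\frac M{30d^2}\Big).
\]

(b) Give every agent a fresh sample in every round. Shuffling preserves the law of this sequence, and $x_i(t)$ depends on at most $N(t-1)$ samples. The expected regret against $\theta$ is at least
\[
\sum_{t=1}^T\frac{3dN}{8(N(t-1)+30d^2)}\ge\frac{3d}8\ln\Big(1+\frac{NT}{30d^2}\Big).
\]

(c) Draw independent uniform signs $s_1,\dots,s_d$. Throughout window $k\le d$, give every far agent the loss $\frac12(x_k-s_k)^2$. The point $u=a(s_1,\dots,s_d)$ minimizes each of these losses over $\mathcal K$, so no round contributes negative regret. In the first $\ell$ rounds of window $k$, the decision of $i$ is independent of $s_k$. Its expected regret on each far loss in those rounds is at least $\frac12-\frac12(1-a)^2\ge\frac34a$. The total is at least $d\cdot\ell\cdot\frac N2\cdot\frac34a\ge\frac3{32}N\Delta\sqrt d$.

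(d) Use the first $m$ windows of the construction in (c). The comparator $(s_1,\dots,s_m,0,\dots,0)$ has norm $\sqrt m$ and zero loss. In the first $\ell$ rounds of each such window, agent $i$ has expected loss at least $\frac12$ on each far loss. The total is at least $m\ell N/4\ge N\Delta m/8$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:nonsmooth}}\label{app:nonsmooth}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
Let $V_z=-\frac1\gamma\ln\int_\cX e^{-\gamma\Phi_z}$. Fix a window $z$, and write $P=P_{z-1}$, $P^+=P_z$, $w=w_z$ and $m=m_z$.

\emph{The surrogate losses.} Each $q_f$ is convex and $G$-Lipschitz, with $q_f(w)=0$ and $|q_f|\le GD$. On $[-GD,GD]$, the map $t\mapsto t+\frac\beta5t^2$ is convex, with derivative in $[0,2]$. Hence $m$ is convex and $2G$-Lipschitz, and every $\Phi_z$ is $\lambda$-strongly convex.

Fix $u\in\cX$ and let $s=\beta q_f(u)/2$, so that $|s|\le1/16$. Since $\beta\le\alpha$, the function $e^{-\beta f}$ is concave. Evaluating it at the midpoint of $u$ and $w$ gives
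\[
e^{-\beta(f(u)-f(w))}\le2e^{-s}-1=e^{-2s}\big(1-(e^s-1)^2\big)\le e^{-2s-\frac45s^2}.
\]
The last step uses $(e^s-1)^2\ge e^{-1/8}s^2$. Thus $f(u)-f(w)\ge q_f(u)+\frac\beta5q_f(u)^2$, and
\begin{equation}\label{eq:minor}
\E_z\,m(u)\le F_z(u)-F_z(w).
\end{equation}

\emph{The reflected measure.} Apply Lemma~\ref{lem:conc} with $\kappa=\gamma\lambda$ and $\Lambda=2\gamma G$. Our choice of $\lambda$ gives $\Lambda^2/\kappa=1/(32\ln(eT))$. Therefore
\[
\frac{dP^+}{dP}=\frac{e^{-\gamma m}}{\E_Pe^{-\gamma m}}\ge\exp\Big(-\gamma(m-\E_Pm)-\frac1{64}\Big).
\]
Since $\ln\frac43>\frac14+\frac1{64}$, this ratio is below $\frac34$ only where $\gamma(m-\E_Pm)>\frac14$. By the same lemma, that set has $P$-measure at most $1/T$.

The signed measure $\rho=4P^+-3P$ has total mass one, and we have shown that its negative part $\rho_-$ has mass $\epsilon\le3/T$. Since $\nu_z-\rho=\rho_--\epsilon\nu_z$, the integrals of $q^c$ against $\nu_z$ and $\rho$ differ by at most $2\epsilon GD$. Jensen's inequality gives $\E_Pq^c\ge q^c(w)=0$. Using the definition of $y_z$ and Jensen's inequality once more,
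\begin{equation}\label{eq:ns1}
\tfrac12\big(F_z^c(y_z)-F_z^c(w)\big)=\tfrac14q^c\big(\E_{x\sim\nu_z}x\big)\le\tfrac14\E_{\nu_z}q^c\le\E_{P^+}q^c+\frac{3GD}{2T}.
\end{equation}

\emph{From the probe to the remaining losses.} By the definition of $P^+$, we have $V_z-V_{z-1}=\E_{P^+}m+\frac1\gamma\mathrm{KL}(P^+\|P)$. The change-of-measure inequality $\E_{P^+}h\le\mathrm{KL}(P^+\|P)+\ln\E_Pe^h$, with $h=\gamma(q^c-m)$, gives
\begin{equation}\label{eq:ns2}
\E_{P^+}q^c\le V_z-V_{z-1}+\tfrac1\gamma\ln\E_Pe^{\gamma(q^c-m)}.
\end{equation}
We claim that the last term has nonpositive expectation. Fix a point of $\cX$, and let $c=\frac{4\gamma}{3n}\le\frac{2\beta}{15}$. Then $c|q_f|\le\frac12$ and $\frac{\gamma\beta}{5n}=\frac{3c\beta}{20}\ge c^2$. By \eqref{eq:complement},
\[
\gamma(q^c-m)\le cn\bar q-\sum_{f\in\text{probe}}\big(cq_f+c^2q_f^2\big).
\]
Let $\bar q_j$ be the average of $q_f$ over the losses of agent $j$ in the window. Lemma~\ref{lem:sampling}(ii) and the inequality $e^{-t-t^2}\le1-t$ for $|t|\le\frac12$ give
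\[
\E_ze^{\gamma(q^c-m)}\le e^{cn\bar q}\prod_{j=1}^N(1-c\bar q_j)^L\le1.
\]
The measure $P$ is determined by the past, so the claim follows from Fubini's theorem and Jensen's inequality.

\emph{Summation.} By \eqref{eq:ns1}, \eqref{eq:ns2} and Lemma~\ref{lem:sampling}(iii), the expected total loss is at most
\[
4n\,\E\Big[\sum_zF_z(w_z)+V_Z-V_0\Big]+\tfrac32NGD.
\]
Let $u$ minimize the total loss. We have $V_0\ge-\frac1\gamma\ln\operatorname{vol}(\cX)$. Restrict the integral defining $V_Z$ to $(1-\frac1T)u+\frac1T\cX$, whose volume is at least $T^{-d}\operatorname{vol}(\cX)$. This gives
\[
V_Z-V_0\le\sum_zm_z(u)+\frac{2GDZ}T+\frac{\lambda D^2}2+\frac{d\ln T}\gamma.
\]
Together with \eqref{eq:minor} and $4nZ=NT$, we obtain
\[
\E[\Reg_{T,i}]\le4n\Big(\frac d\gamma+64\gamma G^2D^2\Big)\ln(eT)+4NGD.
\]
Our choice of $\gamma$ gives $d/\gamma\le10d/(\beta n)+8GD\sqrt d$ and $64\gamma G^2D^2\le8GD\sqrt d$. Substituting $4n=8N\Delta$ completes the proof.
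\end{proof}

\section{Omitted Details from Section~\ref{sec:regression}}\label{app:regression}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
For an example $(h,y)$ and a model $x$, let $\hat y=[\inner{h,x}]_Y$ and define
\[
f(x)=\tfrac12(\hat y-y)^2+(\hat y-y)(\inner{h,x}-\hat y).
\]
This is the squared loss, extended linearly outside the prediction range $[-Y,Y]$. The second term is nonnegative because $|y|\le Y$, so $f$ is at least the clipped loss. Its gradient is $(\hat y-y)h$. Thus Assumption~\ref{asm:smooth} holds on $\R^d$ with $G=2YR$ and $H=R^2$.

Expanding a square shows that, for all $u\in\R^d$,
\[
f(x)+\inner{\nabla f(x),u-x}+\tfrac12(\inner{h,u}-\hat y)^2=\tfrac12(\inner{h,u}-y)^2.
\]
We have $\beta(\hat y-y)^2\le1$, and the example defining $Q_z$ is uniform over the window. So the first sum in Lemma~\ref{lem:master} is at most the total squared loss of $u$.

Condition \eqref{eq:proj} holds because $\cY=\R^d$. The Hessian of $Q_z$ is $\beta v_zv_z^\top$, and $\lambda\ge4R^2=4H\ge\beta G^2$. Lemmas~\ref{lem:master} and~\ref{lem:elliptic} therefore give
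\[
\E[\Reg^{\mathrm{OLR}}_{T,i}(u)]\le4N\Delta\lambda\|u\|^2+80Y^2d\ln\Big(1+\frac{R^2T}{8\Delta\lambda d}\Big).
\]
Substituting $\lambda=\eta/(4N\Delta)$ proves the theorem.
\end{proof}

\end{document}
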